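# Width Analysis of Convolutional Networks with Gaussian Features: A Staircase of Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network $g\circ T$ can compress $s$-sparse signals in $\mathbb R^n$ to $2p$ features, with $p$ of order $s\log n$, and keep the universal approximation property. We determine how large the fully connected layer $g$ must then be. We take $T$ to be the rectified Gaussian extractor of Bao et al. and assume $\mathrm{polylog}(n)\le s$ and $Cs\log n\le p\le n^{1/6}$. The layer $g$ has $K$ ReLU units with parameters bounded by $K$, and must reproduce one coordinate of the signal uniformly on the sparse unit ball. For fixed $\eta>0$ and $3n\le K\le\exp(s^{1-\eta})$, we show that with high probability the best error is, up to powers of $\log n$,

$$\max_{d\ge1}\ (s/p)^{(d+1)/2}\min\{1,\ s^{1-2^{-d}}/\log K\}.$$

Thus the error descends a staircase whose plateaus end at $\log K=s^{1/2},s^{3/4},s^{7/8},\dots$. In particular, when $p$ is of order $s\log n$, a suitable inverse polylogarithmic accuracy already requires $K>\exp(s^{1-\eta})$.

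## 1 Introduction

A convolutional neural network (CNN) is a composition $g\circ T$ of a feature extractor $T$ and a fully connected network $g$ with one hidden layer. Bao, Li, Shen, Tai, Wu and Xiang [2] showed that $T$ may reduce the dimension drastically without destroying universal approximation. For $s$-sparse signals, their Theorems 7 and 8 use filters of size 3 to realize

$$T(x)=[\sigma(Ax),\sigma(-Ax)], \tag{1}$$

where $\sigma$ is the ReLU and $A$ may be a Gaussian matrix with $p=O(s\log(n/s))$ rows. This map is stable and separable, so their Theorem 2 supplies a classifier $g$ of some finite width.

That argument does not bound the width, and so it leaves the price of the compression unknown. We compute this price for the target $f^*(x)=x_1$, which two units represent exactly on the raw signal. Write $\delta=\sqrt{s/p}$, and allow $g$ to have $K$ units with parameters bounded by $K$. Under the assumptions in the abstract, Theorem 1 gives upper and lower bounds on the uniform error that agree up to powers of $\log n$. For example, when $p\le s^{5/4}$ the answer begins as follows.

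| Range of $\log K$ | Best error |
|---|---|
| $\log 3n$ to $s^{1/2}$ | $\delta^2$ |
| $s^{1/2}$ to $s^{1/2}/\delta$ | $\delta^2s^{1/2}/\log K$ |
| $s^{1/2}/\delta$ to $s^{3/4}$ | $\delta^3$ |
| $s^{3/4}$ to $s^{3/4}/\delta$ | $\delta^3s^{3/4}/\log K$ |
| $s^{3/4}/\delta$ to $s^{7/8}$ | $\delta^4$ |

Up to logarithms, the height of the $d$-th plateau is the error guaranteed by $d$ rounds of iterative thresholding, that is, by $d$ hidden layers of width $O(n)$. A single hidden layer cannot improve on that error until $\log K$ reaches $s^{1-2^{-d}}$. At the feature dimension used in [2], the size of $g$ is therefore almost exponential in the number of features.

We next compare with earlier work. Garg, Kleinberg and Peng [8] proved that a linear readout of $s$-sparse vectors with bounded entries needs nearly $s^2$ measurements, for any matrix. Their bound also covers one activation applied after the readout, but not a hidden layer; see [19] for a survey. Bamberger, Heckel and Krahmer [1] showed that one hidden layer cannot recover sparse vectors with small relative error on the whole unbounded cone. They also showed that two hidden layers can, without bounding the width. Their obstruction does not apply to absolute error on a compact set. Unrolled thresholding algorithms [4, 5, 10] give upper bounds for deep decoders. Depth separations such as [6, 17, 18] construct hard targets for the purpose. Here the target is linear, the difficulty comes from the extractor, and the trade-off is determined throughout the stretched exponential range of widths.

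Several classical ideas enter the proofs. The lower bound uses Hoeffding's decomposition [11], moment matching [12], representations with uniformly small coefficients [13], and derivative bounds for polynomials as in the polynomial method [14]. The upper bound uses iterative thresholding [4], multilevel telescoping [9] and the sampling argument of [3]. The main new steps are Lemma 3 and Lemma 6. Both lead to the recursion $m\mapsto\sqrt{sm}$, which produces the exponents $1-2^{-d}$.

Section 2 states the result and proves the lower bound. Section 3 proves the upper bound, and Section 4 concludes. A concentration estimate is proved in the Appendix.

## 2 Approximation Analysis of the Fully Connected Layer

### 2.1 Notations and definitions

We fix an integer $L\ge1$. The letters $C,c$ denote positive constants that depend only on $L$ and may change from line to line, and $n$ is sufficiently large in terms of $L$. Set

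$$\ell=\lceil\log n\rceil,\qquad \delta=\sqrt{s/p}.$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the total variation of a measure. The derivative along a vector $h$ is $\partial_h$. The matrix $A\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1/p)$ entries and columns $a_k$, and $G=A^\top A-\mathrm{Id}$. With $I=\{2,\dots,\lfloor n/2\rfloor\}$, define

$$X(t)=\{x\in\mathbb R^I:\|x\|_0\le ts,\ \|x\|\le t\}\subset\mathbb R^n .$$

Note that $X(t)+X(t')\subset X(t+t')$.

We use V. A. Markov's coefficient inequality [16]: a polynomial $P$ of degree at most $m$ satisfies

$$|P^{(j)}(0)|\le (m/r)^j\max_{[-r,r]}|P|,\qquad j\ge0. \tag{2}$$

**Assumption 1.** *For a sufficiently large absolute constant $C_0$,*
$$\ell^{\,2^{L+2}}\le s,\qquad C_0\,s\ell\le p\le n^{1/6}.$$

**Lemma 1.** *Under Assumption 1, the following hold with probability at least $1-2/n$.*

1. *$|\langle u,Gu'\rangle|\le\bar\delta\|u\|\|u'\|$ for all $4s$-sparse $u,u'$, where $\bar\delta=C_1\sqrt\ell\,\delta\le1/10$ and $C_1$ is absolute.*
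2. *Every $h\in\mathbb R^p$ equals $Av$ for some $v\in\mathbb R^I$ with $\|v\|_\infty\le4\sqrt p\,\|h\|/n$.*

*Proof.* The first statement is the restricted isometry property of order $8s$ [7, Theorem 9.27]. For the second, let
$$Z=\sup_{\|w\|=1}\Big|\sum_{k\in I}\big(|\langle\sqrt p\,a_k,w\rangle|-\sqrt{2/\pi}\big)\Big| .$$
Symmetrization and contraction give $\mathbb EZ\le4\sqrt{np}$. Since $Z$ is a $\sqrt n$-Lipschitz function of standard Gaussian variables, $Z\le n/10$ with probability at least $1-1/n$. In that case $\sum_{k\in I}|\langle a_k,w\rangle|\ge n\|w\|/(4\sqrt p)$ for all $w$. The left side is the support function of $\{Av:v\in[-1,1]^I\}$, so this set contains the ball of radius $n/(4\sqrt p)$. □

### 2.2 Problem formulation

Let $\Omega=\{x\in\mathbb R^n:\|x\|_0\le s,\ \|x\|\le1\}$ and let $T$ be given by (1). By Lemma 1, $T$ changes distances in $\Omega$ by a factor of at most 2. Let $\mathcal G^K$ consist of the networks

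$$g(u)=\sum_{i=1}^Kc_i\,\sigma(w_i^\top u+b_i)$$

whose scalar parameters all lie in $[-K,K]$. Define

$$E(K)=\inf_{g\in\mathcal G^K}\ \sup_{x\in\Omega}|g\circ T(x)-x_1|,\qquad
\mathcal R(K)=\max_{d\ge1}\ \delta^{d+1}\min\Big\{1,\frac{s^{1-2^{-d}}}{\log K}\Big\}.$$

**Theorem 1.** *Fix $L\ge1$. Suppose Assumption 1 holds and $n$ is sufficiently large. With probability at least $1-3/n$, every $K$ with $3n\le K\le\exp(s^{1-2^{-L}})$ satisfies*
$$\ell^{-3L-1}\,\mathcal R(K)\ \le\ E(K)\ \le\ \ell^{3L+18}\,\mathcal R(K).$$

From now on $K$ lies in this range. Then the maximum defining $\mathcal R(K)$ is attained at some $d\le L$, and

$$\mathcal R(K)\ge\delta^{L+1},\qquad \log K\le s/\ell^4. \tag{3}$$

**Corollary 1.** *In the setting of Theorem 1, and on the same event, the following hold.*

1. *If $p\le s\ell^2$, then $E(K)\ge\ell^{-4L-2}$.*
2. *Let $\Omega_0=\{x\in\Omega:x_1\le0\}$ and $\Omega_1=\{x\in\Omega:x_1\ge d_0\}$. Suppose $g\in\mathcal G^K$ satisfies $|g\circ T|\le2$ on $\Omega$ and $|g\circ T-i|\le1/4$ on $\Omega_i$ for $i=0,1$. Then $d_0\ge\frac12\ell^{-3L-1}\mathcal R(K)$.*

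The first part is immediate from Theorem 1 and (3). The second is proved together with the lower bound.

### 2.3 Overview of the analysis

For the rest of Section 2, put $\epsilon=\ell^{-3L-1}\mathcal R(K)$. By (3) and Assumption 1, $n^{-L}\le\epsilon\le1/8$. We suppose that some $g\in\mathcal G^K$ has error at most $\epsilon$ and derive a contradiction.

**Normalization.** Let $\Pi$ be the projection onto the ball of radius 2 in $\mathbb R^p$, which contains $A\Omega$. Let $\mathcal F$ consist of the constant 1 and the functions

$$\Phi(y)=\tfrac13\,\sigma\big(w^\top[\sigma(\Pi y),\sigma(-\Pi y)]+b\big),\qquad\|(w,b)\|\le1.$$

These are bounded by 1 and are 1-Lipschitz in $y$ and in $(w,b)$. The function $\tilde g(y)=g([\sigma(\Pi y),\sigma(-\Pi y)])$ is a linear combination of them, with coefficients of total absolute value at most $K^4$. Set

$$f(y)=\frac1{4\epsilon^2}\int_{-2\epsilon}^{2\epsilon}\tilde g(y+ra_1)\,dr .$$

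The error bound on $g$ gives

$$|f(Ax)|\le1,\quad \partial_{a_1}f(Ax)\ge\frac1{2\epsilon}\qquad\text{if }x_1=0,\ \|x\|_0\le s/2,\ \|x\|\le3/4. \tag{4}$$

Moreover, $f$ and $\partial_{a_1}f$ are signed mixtures, of total weight at most $K^{2L+4}$, of translates $\Phi(\cdot+y')$ with $\Phi\in\mathcal F$ and $\|y'\|\le1/2$.

If part 2 of Corollary 1 fails, then $f(y)=\epsilon^{-1}\int_0^{\epsilon/2}\tilde g(y+ra_1)\,dr$ has the same properties. We use nothing else about $f$.

**Smoothing.** We average $f$ repeatedly over sparse noise of decreasing amplitude. The following condition records how smooth the result is when $m$ coordinates move together.

**Condition 1.** *Let $\Gamma\ge1$. A smooth $F:\mathbb R^p\to\mathbb R$ is $(t,m,\Gamma)$-regular if*

*(a) $|\partial_h^jF(y)|\le K^C(n\|h\|)^j$ for all $y,h\in\mathbb R^p$ and $0\le j\le s$;*

*(b) $\partial_{a_1}F(Ax)\ge c/\epsilon$ for all $x\in X(t)$;*

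*(c) $|\partial^j_{A\zeta}F(Ax)|\le C(\Gamma\sqrt{sm}\,\|\zeta\|)^j$ for all $x\in X(t)$, all $m$-sparse $\zeta\in\mathbb R^I$ and $0\le j\le\ell m$.*

The constants here may worsen in each of at most $L$ smoothing steps. We work on the event of Lemma 1 and of Lemma 4 below.

**Lemma 2.** *For every integer $1\le m\le s/\ell^3$ there is a $(1/8,m,\Gamma)$-regular function with*
$$\Gamma=\frac C\delta\Big(\sqrt\ell+\frac{\log K}{\sqrt{sm}}\Big).$$

**Lemma 3.** *Suppose a $(t,m,\Gamma)$-regular function exists, where $2^{-L-2}\le t\le1/8$ and $m\le s/\ell^3$.*

1. *If the integer $m'$ satisfies $\ell m'\le m\le\sqrt{sm'}$, then a $(t/2,m',\ell^3\Gamma/\delta)$-regular function exists.*
2. *If $m=1$, then $\epsilon\ge c\,\delta/(\ell^2\Gamma)$.*

*Proof of the lower bound and of Corollary 1(2).* Let $d\le L$ attain the maximum in $\mathcal R(K)$. Put $m_d=1$ and $m_i=\lfloor\sqrt{sm_{i+1}}\rfloor$ for $1\le i<d$. By induction,
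$$\tfrac14s^{1-2^{i-d}}\le m_i\le s^{1-2^{i-d}} .$$
Since $s^{2^{-L}}\ge\ell^4$, we have $m_i\le s/\ell^3$ and $\ell m_{i+1}\le m_i$. Apply Lemma 2 with $m_1$, then part 1 of Lemma 3 a total of $d-1$ times, and finally part 2. As $\sqrt{sm_1}\ge\frac12s^{1-2^{-d}}$, we obtain

$$\epsilon\ge c\,\ell^{-3d}\,\delta^{d+1}\min\{1,s^{1-2^{-d}}/\log K\}\ge c\,\ell\,\epsilon .$$

This is false for large $n$. □

### 2.4 The regularity of shallow networks

The first noise vector has one entry $1/\sqrt s$ in each of $M=\lfloor s/4\rfloor$ disjoint blocks of coordinates. Each block consists of $\lfloor n/s\rfloor$ indices larger than $n/2$. Let $\nu_i$ be the empirical measure of the vectors $\sqrt p\,a_k$ in block $i$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, and put $\kappa=1/\sqrt{sp}$.

For a unit vector $u$ and a complex number $|\vartheta|\le2$, define

$$\chi_\vartheta(z)=\exp(\vartheta\langle z,u\rangle-\vartheta^2/2).$$

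Define $\tilde\chi_\vartheta$ by the same formula with $\langle z,u\rangle$ clipped to $[-3\sqrt\ell,3\sqrt\ell]$. For bounded $\phi$, set

$$H\phi(\vartheta,y)=\int\phi\Big(y+\kappa\sum_{i=1}^Mz_i\Big)\prod_{i=1}^M\tilde\chi_\vartheta(z_i)\,d\nu_i(z_i).$$

Write $\tilde\chi_\vartheta\nu_i=\chi_\vartheta\gamma+\Delta_i$, and note that $\|\Delta_i\|\le n$. Expanding the product gives $H=\sum_SH_S$, where $H_S$ uses $\Delta_i$ for $i\in S$ and $\chi_\vartheta\gamma$ for $i\notin S$. Put $H^{\le k}=\sum_{|S|\le k}H_S$.

**Lemma 4.** *With probability at least $1-1/n$, for all $\Phi\in\mathcal F$, $\|y\|\le1$, $\|u\|=1$, $|\vartheta|\le2$ and $0\le k\le M$,*
$$|H\Phi(\vartheta,y)-H^{\le k}\Phi(\vartheta,y)|\le n^{-(k+1)/20}\,e^{M(\operatorname{Im}\vartheta)^2/2}.$$

The proof is given in Appendix A.

*Proof of Lemma 2.* Let $k$ be the least integer with $n^{(k+1)/20}\ge K^{2L+4}$. Then $n^k\le K^C$ and $k\le M/2$. For $\phi=f$ or $\phi=\partial_{a_1}f$, and $\|y\|\le1/2$, Lemma 4 gives

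$$|H\phi(\vartheta,y)-H^{\le k}\phi(\vartheta,y)|\le e^{M(\operatorname{Im}\vartheta)^2/2}. \tag{5}$$

Define $F(y)=H^{\le k}f(0,y)$. This function does not depend on $u$.

Let $f_r$ be the convolution of $f$ with $\mathcal N(0,r\kappa^2\mathrm{Id})$. It is entire, and

$$|f_r(y)|\le K^C\exp\big(\|\operatorname{Im}y\|^2/(2r\kappa^2)\big),\qquad y\in\mathbb C^p. \tag{6}$$

For real $\vartheta$, the measure $\chi_\vartheta\gamma$ is the translate of $\gamma$ by $\vartheta u$. Hence, with $r=M-|S|$,

$$H_Sf(\vartheta,y)=\int f_r\Big(y+r\kappa\vartheta u+\kappa\sum_{i\in S}z_i\Big)\prod_{i\in S}d\Delta_i(z_i). \tag{7}$$

This identity persists for complex $\vartheta$, and it extends $H_Sf$ holomorphically to complex $y$.

For $|S|\le k$ we have $r\kappa^2\ge1/(10p)$, so $|\partial_h^jf_r|\le K^C(\sqrt{10pj}\,\|h\|)^j$ on $\mathbb R^p$. Summing (7) over $S$ proves (a). By (4) and (5), $\partial_{a_1}F(Ax)\ge1/(2\epsilon)-1$ on $X(1/8)$, which proves (b).

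For (c), fix $x\in X(1/8)$ and a nonzero $m$-sparse $\zeta$. Rescale $\zeta$ and choose $u$ so that $A\zeta=M\kappa u$. Then $\delta/10\le\|\zeta\|\le\delta/2$ and $\zeta\in X(1/8)$. For complex $|\theta|,|\beta|\le1$, consider

$$J(\theta,\beta)=H^{\le k}f(\theta+\beta,\ Ax-\beta A\zeta).$$

The variable $\beta$ moves the signal in one direction and tilts the noise in the other, and the two effects almost cancel. Indeed, the argument of $f_r$ in (7) has imaginary part $\kappa\operatorname{Im}(r\theta-|S|\beta)u$. The exponent in (6) is therefore at most $M|\theta|^2+|S|$. Summing over $|S|\le k$ gives

$$|J(\theta,\beta)|\le K^Ce^{M|\theta|^2}. \tag{8}$$

When $\beta$ is real, $Hf(\theta+\beta,Ax-\beta A\zeta)$ involves only points covered by (4). Also $|\tilde\chi_\vartheta|=\tilde\chi_{\operatorname{Re}\vartheta}\,e^{(\operatorname{Im}\vartheta)^2/2}$, and Lemma 4 with $\Phi=1$, $k=0$ gives $H1\le2$ for real $\vartheta$. Together with (5), this yields

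$$|J(\theta,\beta)|\le3e^{M|\theta|^2},\qquad\beta\in[-1,1]. \tag{9}$$

The function $\frac2\pi|\arg\frac{1+\beta}{1-\beta}|$ is harmonic in the upper and lower halves of the unit disc. It equals 0 on the diameter and 1 on the circle, and is at most $2|\beta|$ for $|\beta|\le1/2$. By (8), (9) and the maximum principle for $\log|J(\theta,\cdot)|$,
$$|J(\theta,\beta)|\le3e^{M|\theta|^2}K^{C|\beta|},\qquad|\beta|\le1/2 .$$
Since $F(Ax+\theta A\zeta)=J(\theta,-\theta)$, it follows that

$$|F(Ax+\theta A\zeta)|\le3\exp(s|\theta|^2+C|\theta|\log K),\qquad|\theta|\le1/2.$$

Put $Q=\sqrt{s\ell m}+\log K$. For $1\le j\le\ell m$, Cauchy's estimate on the circle $|\theta|=j/(2Q)$ gives $|\partial^j_{A\zeta}F(Ax)|\le3(CQ)^j$. The case $j=0$ is contained in (9). As $\|\zeta\|\ge\delta/10$, this proves (c). □

### 2.5 Passing to a finer scale

We now repeat the cancellation with smaller noise. Condition 1 takes the place of Lemma 4, so that $m$ takes the place of $\log K$.

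*Proof of Lemma 3.* Let $F$ be $(t,m,\Gamma)$-regular, and put

$$B=\Gamma\sqrt{sm},\qquad\alpha=\frac{\sqrt m}{\ell B}=\frac1{\ell\Gamma\sqrt s},\qquad\lambda=\frac{ts}{120n}.$$

**The noise.** By (2) and the Hahn–Banach theorem, there is a signed measure $\omega$ on $[-\alpha,\alpha]$ such that $\|\omega\|\le\ell$ and $\int P\,d\omega=\alpha P'(0)$ whenever $\deg P<\ell$. In particular, $\omega$ has total mass zero. Let $\pi=|\omega|/\|\omega\|$.

By Lemma 1, there is $\rho=c\,\delta/(\ell^2\Gamma)$ such that every $h$ with $\|h\|\le\rho$ can be written as

$$h=\alpha\sum_{k\in I}v_ka_k,\qquad|v_k|\le\lambda/(4\ell).$$

Fix such an $h$. Writing $\mathsf e$ for the unit mass at 0, define for complex $|\vartheta|\le2$

$$\mu_{k,\vartheta}=(1-\lambda)\,\mathsf e+(\lambda\pi+\vartheta v_k\omega),\qquad\mu_\vartheta=\bigotimes_{k\in I}\mu_{k,\vartheta}.$$

The second summand equals $\lambda(1+\vartheta\psi)\pi$, where $|\psi|\le1/4$ and $\int\psi\,d\pi=0$. Thus $\mu_\vartheta$ is a probability measure for real $\vartheta$. The inequality $|1+\vartheta\psi|\le1+\psi\operatorname{Re}\vartheta+(\operatorname{Im}\vartheta)^2$ shows that every subproduct of $\mu_\vartheta$ has total variation at most $e^{s(\operatorname{Im}\vartheta)^2}$.

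In any such subproduct, call *exceptional* the part in which more than $ts/6$ coordinates use the second summand. Its total variation is at most

$$\sum_{j>ts/6}\frac{(2\lambda n)^j}{j!}\le2^{-ts/6}. \tag{10}$$

For $x\in X(t/2)$, complex $|\theta|\le1$ and real $|\beta|\le1$, set

$$J(\theta,\beta)=\int F(Ax-\beta h+A\xi)\,d\mu_{\theta+\beta}(\xi).$$

**The main estimate.** We claim that, whenever $\beta h\in AX(t/6)$,

$$|J(\theta,\beta)|\le Ce^{s(\operatorname{Im}\theta)^2},\qquad|\partial_\beta^mJ(\theta,\beta)|\le C(e^2m)^me^{s(\operatorname{Im}\theta)^2}. \tag{11}$$

The first bound follows from (a), (c) and (10). For the second, identify a measure in coordinate $k$ with the corresponding mixture of translations along $a_k$. Put $Z_k=\alpha\partial_{a_k}$ and $Y_k=B^{-1}\partial_{a_k}$, so that $Z_k=(\sqrt m/\ell)Y_k$. Then $J=(\prod_kU_k)F(Ax)$, where $U_k$ is $\mu_{k,\theta+\beta}$ composed with translation by $-\beta\alpha v_ka_k$. All these operators commute.

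The operator $\partial_\beta^jU_k$ is the same translation composed with

$$V_{k,j}=(-v_kZ_k)^j\mu_{k,\theta+\beta}+jv_k\omega\,(-v_kZ_k)^{j-1}.$$

For $j=1$ we regroup this as

$$V_{k,1}=v_k(\omega-Z_k)-v_kZ_k(\mu_{k,\theta+\beta}-\mathsf e).$$

By Taylor's formula with integral remainder, $\omega-Z_k$ is $Z_k^\ell$ composed with a measure on $[-\alpha,\alpha]$ of total variation at most $\ell/\ell!$.

Consequently, each $V_{k,j}$ is a sum of two terms. Each term is a measure on $[-\alpha,\alpha]$ composed with either $Z_k^\ell$ (only when $j=1$) or $Y_k^i$ with $i\le j$. The total variations of the two measures add up to at most

$$\lambda/\ell!+3\lambda^2\sqrt s\quad(j=1),\qquad(j+2)(\lambda\sqrt s)^j\quad(j\ge2).$$

Both quantities are at most $1/n$, because $\lambda\le s/n$ and $s^6\le n$.

Leibniz's rule expresses $\partial_\beta^mJ$ as a sum over tuples in $I^m$. At most $\binom nrr^m$ tuples have $r$ distinct entries, and each of them carries weight at most $n^{-r}$. The total weight is therefore at most $e\,m^m$. In every term the translations recombine into translation by $-\beta h$. It remains to bound the mixed derivative of $F$ in one term, integrated over the undifferentiated coordinates.

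This derivative has the form $\partial_{A\zeta_1}\cdots\partial_{A\zeta_j}F$ with $j\le\ell m$. It contains at most $m$ factors $Z_k^\ell$, with *distinct* indices $k$, and at most $m$ factors $Y_k$. Hence every signed sum $\zeta=\sum_i\pm\zeta_i$ is $m$-sparse and satisfies

$$B\|\zeta\|\le B\alpha\ell\sqrt m+m=2m.$$

By polarization, the mixed derivative is at most $\max_\zeta|\partial_{A\zeta}^jF|/j!$ in absolute value.

Outside the exceptional part, the total shift $\xi$ has at most $ts/6+m$ nonzero entries, each of size at most $\alpha$. So $\xi\in X(t/3)$, the point of evaluation lies in $AX(t)$, and (c) gives the bound $C(2m)^j/j!\le Ce^{2m}$. On the exceptional part, (a) gives the bound $K^Cn^{\ell m}\le e^{Cs/\ell}$, which is absorbed by (10). This proves (11).

**Proof of part 1.** Define $F'(y)=\int F(y+A\xi)\,d\mu_0(\xi)$, which does not depend on $h$. It inherits (a), and by (10) it inherits (b) on $X(t/2)$.

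Let $\zeta\in\mathbb R^I$ be $m'$-sparse with $\|\zeta\|=\rho/2$, and take $h=A\zeta$. Then (11) holds for all $\beta\in[-1,1]$. It shows that the Taylor polynomial of $J(\theta,\cdot)$ of degree $m-1$ is bounded by $Ce^{s|\theta|^2}$ on $[-e^{-3},e^{-3}]$. By (2) and (11),

$$|\partial_\beta^jJ(\theta,0)|\le C(e^3m)^je^{s|\theta|^2},\qquad j\le m.$$

Cauchy's estimate on the circle $|\theta|=\sqrt{i/s}$ now gives

$$|\partial_\theta^i\partial_\beta^jJ(0,0)|\le C(e\sqrt{si})^i(e^3m)^j,\qquad i,j\le m.$$

Since $F'(Ax+\theta h)=J(\theta,-\theta)$ and $m\le\sqrt{sm'}$, we conclude that for $j\le\ell m'$

$$|\partial_{A\zeta}^jF'(Ax)|\le C\big(e\sqrt{s\ell m'}+e^3m\big)^j\le C\big(C\sqrt\ell\,\rho^{-1}\sqrt{sm'}\,\|\zeta\|\big)^j.$$

As $C\sqrt\ell/\rho\le\ell^3\Gamma/\delta$, this is (c).

**Proof of part 2.** Take $x=0$, $h=\rho a_1/2$ and $\beta=0$. For $\theta\in[0,1]$,

$$\int\partial_hF(A\xi)\,d\mu_\theta(\xi)=\partial_\theta J(\theta,0)-\partial_\beta J(\theta,0).$$

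By (a), (b) and (10), the left side is at least $c\rho/\epsilon-1$. By (11) with $m=1$, the integral of the right side over $[0,1]$ is at most $C$. Hence $\epsilon\ge c\rho$. □

## 3 Scaling Analysis of Iterative Thresholding

We now prove the upper bound, using only part 1 of Lemma 1. The vector $y=Ax$ is a linear function of $T(x)$, so it suffices to build a network with input $y$. We run a randomized thresholding iteration and flatten its expectation into one hidden layer.

Let $\|z\|_*$ be the Euclidean norm of the $2s$ entries of $z$ that are largest in absolute value.

**Lemma 5.** *Let $x\in\Omega$ and $\|z-x\|_*\le r$. Suppose $\|\hat x-z\|_\infty\le r/\sqrt s$, and $\hat x_j=0$ whenever $|z_j|\le r/\sqrt s$. Then $\hat x-x$ is $2s$-sparse, and*
$$\|\hat x-x\|\le3r,\qquad\|(A^\top y-G\hat x)-x\|_*\le3\bar\delta r.$$

*Proof.* Outside the support of $x$, fewer than $s$ entries of $z$ exceed $r/\sqrt s$ in absolute value. This gives the sparsity and the bound $\|\hat x-x\|\le r+\sqrt2\,r$. The last inequality follows from $A^\top y-G\hat x-x=G(x-\hat x)$. □

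Apply Lemma 5 with $z=A^\top y$, $r=\bar\delta$ and soft thresholding. The first entry of $A^\top y-G\hat x$ is a network with $2n+2$ units and parameters bounded by 2. Hence

$$E(3n)\le3\bar\delta^2. \tag{12}$$

Repeating this step gives error $3^d\bar\delta^{d+1}$ with $d$ hidden layers of width $O(n)$, as mentioned in the introduction.

**Choice of scales.** Put $\epsilon_k=\ell^{-2k}$. Let $D\ge0$ be the largest integer with $6\bar\delta\le\epsilon_D$, and write $q=\epsilon_D$. Then $q\le\ell^3\delta$. In this section, $\epsilon$ is the smallest integer power of $\ell^2$ that is at least $\ell^{3L+15}\mathcal R(K)$. It suffices to prove $E(K)\le3\epsilon$.

By (3), $\epsilon\ge q^{L+1}$ and $\epsilon\ge n^{-L}$. If $\epsilon\ge q^2$, we are done by (12). Otherwise $D\ge1$ and $\epsilon=\epsilon_{N+D}$ for some $D<N\le C\ell$. Define $m_N=\ell^{12}$ and

$$m_k=\ell^{12}\max_{1\le d\le(N-k)/D}s^{1-2^{-d}}\ell^{2(N-k-dD)},\qquad1\le k\le N-D.$$

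Along the index set $\mathcal K=\{1,\dots,N-D\}\cup\{N\}$, each $m_k$ is at least $\ell^2$ times the next. Moreover,

$$\ell^{2(j-k-D)}\sqrt{sm_j}\le\ell^{-6}m_k,\qquad j,k\in\mathcal K,\ j\ge k+D. \tag{13}$$

To see this, compare the term $d$ that attains $m_j$ (with $d=0$ if $j=N$) with the term $d+1$ of $m_k$, and use $N-j-dD\ge0$.

We also have

$$m_1\le\ell^{-3}\log K\le s. \tag{14}$$

Indeed, every $d$ occurring in $m_1$ satisfies $\ell^{2(N-dD)}=q^{d+1}/\epsilon>1$. This forces $d<L$, and therefore

$$1<q^{d+1}/\epsilon\le\ell^{-15}\max\{1,\ \log K/s^{1-2^{-d}}\}.$$

The maximum must equal its second entry, and (14) follows.

**The iteration.** Let $\xi^1,\dots,\xi^N$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\tau_k=\epsilon_k/(\ell\sqrt s)$. Let $\psi_k(r)=r$ if $2\epsilon_k/\sqrt s<|r|\le3$, and $\psi_k(r)=0$ otherwise. Set $x^k=0$ for $k\le0$. For $1\le k\le N$, applying $\psi_k$ entrywise, set

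$$z^k=A^\top y-Gx^{k-D},\qquad x^k=\psi_k(z^k+\tau_k\xi^k).$$

Let $\mathcal E$ be the event that $\|\xi^k\|_*\le\ell\sqrt s$ for all $k$. By a union bound, it fails with probability at most $Nn^{2s}2^se^{-\ell^2s/4}\le e^{-\ell^2s/5}$.

On $\mathcal E$, induction using Lemma 5 with $r=2\epsilon_k$ shows that $\|z^k-x\|_*\le\epsilon_k$, and that $x^k-x$ is $2s$-sparse with norm at most $6\epsilon_k$. In particular, on $\mathcal E$,

$$\|x^k-x^{k-1}\|_0\le4s,\qquad\|x^k-x^{k-1}\|\le12\epsilon_{k-1},\qquad|(A^\top y-Gx^N)_1-x_1|\le\epsilon. \tag{15}$$

**Flattening.** For $0\le k\le N-D$, a *term of level $k$* is a random function of $y$ of the form

$$\Theta=P(x^k)\exp\Big(\mathrm i\sum_{j\in\mathcal K,\ j>k}\big\langle\omega^j,\ A^\top y-Gx^{\min(k,\,j-D)}\big\rangle\Big).$$

Here each $\omega^j$ is a fixed $2m_j$-sparse vector with $\|\omega^j\|\le\ell\sqrt{m_j}/\tau_j$. The factor $P$ is a monomial with coefficient 1 and degree at most $m_k$, with $P=1$ when $k=0$. Thus a term of level 0 is a plane wave $e^{\mathrm i\langle w,y\rangle}$ with $\|w\|\le n^C$.

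**Lemma 6.** *Let $\Theta$ be a term of level $k\ge1$. There is a complex measure $\Lambda$ on terms of level $k-1$, independent of $y$, such that*
$$\|\Lambda\|\le n^{Cm_k},\qquad\sup_{y\in A\Omega}\Big|\mathbb E\Theta-\int\mathbb E\Theta'\,d\Lambda(\Theta')\Big|\le e^{-m_k}.$$
*The same holds for any entry of $x^N$ in place of $\Theta$, with $k=N$ and terms of level $N-D$.*

*Proof.* In the exponential defining $\Theta$, replace $\min(k,j-D)$ by $\min(k-1,j-D)$. This splits off a factor $e^{-\mathrm i\varphi}$, where

$$\varphi=\sum_{j\in\mathcal K,\ j\ge k+D}\langle\omega^j,G(x^k-x^{k-1})\rangle.$$

On $\mathcal E$, Lemma 1, (13) and (15) give

$$|\varphi|\le2\ell^4\sum_j\ell^{2(j-k-D)}\sqrt{sm_j}\le2N\ell^{-2}m_k\le m_k/100.$$

Replace $e^{-\mathrm i\varphi}$ by its Taylor polynomial of degree $\lceil m_k\rceil-1$. Since $|P(x^k)|\le3^{m_k}$, this changes $\Theta$ by at most $(3e/100)^{m_k}\le e^{-2m_k}$ on $\mathcal E$. Off $\mathcal E$ the change is at most $n^{Cm_k}$. As $m_k\le s$, this contributes at most $e^{-2m_k}$ to the expectation.

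Expand the Taylor polynomial into monomials in $x^k$ and $x^{k-1}$. The coefficients have total absolute value at most $n^{Cm_k}$. In each resulting summand, the only factor that depends on $\xi^k$ is a monomial in $x^k$ of degree at most $2m_k$. It has the form $\phi(z_S^k+\tau_k\xi_S^k)$, where $|S|\le2m_k$ and $\phi$ is supported in $[-3,3]^S$ and bounded by $3^{2m_k}$. Its expectation over $\xi^k$ is

$$(2\pi)^{-|S|}\int_{\mathbb R^S}\hat\phi(\omega)\,e^{-\tau_k^2\|\omega\|^2/2}\,e^{\mathrm i\langle\omega,z^k\rangle}\,d\omega. \tag{16}$$

The weight in (16) has total variation at most $n^{Cm_k}$. The region $\|\omega\|>\ell\sqrt{m_k}/\tau_k$ carries at most $n^{Cm_k}e^{-\ell^2m_k/4}$ of it. Discarding this region in all summands therefore costs at most $e^{-2m_k}$.

What remains is a mixture of terms of level $k-1$, with $\omega^k=\omega$. The three errors add up to at most $e^{-m_k}$. For an entry of $x^N$, only the step (16) is needed. □

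*Proof of the upper bound.* Apply Lemma 6 to each entry of $\mathbb Ex^N$, running through $\mathcal K$ in decreasing order. Since $\sum_{j>k}m_j\le2m_k/\ell^2$, the accumulated error is at most

$$\sum_{k\in\mathcal K}e^{-m_k}\prod_{j>k}n^{Cm_j}\le\sum_{k\in\mathcal K}e^{-m_k/2}\le e^{-\ell^2}.$$

Combine this with (15) and the bound $\|x^N\|_\infty\le3$, which also holds off $\mathcal E$. We obtain a complex measure $\mu$ on $\{\|w\|\le n^C\}$ with $\|\mu\|\le V:=n^{Cm_1}$ such that

$$\Big|\langle a_1,Ax\rangle-\operatorname{Re}\int e^{\mathrm i\langle w,Ax\rangle}d\mu(w)-x_1\Big|\le2\epsilon,\qquad x\in\Omega.$$

Sample $V^C$ frequencies from $|\mu|/\|\mu\|$. By Hoeffding's inequality and a net of the ball $\|y\|\le2$, some sample approximates the integral on that ball within $\epsilon/2$. Replace each resulting cosine by its piecewise linear interpolant with $V^C$ knots, at a further total cost of $\epsilon/2$.

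The result is a ReLU network with error at most $3\epsilon$. Its width and parameters are bounded by $\exp(C\ell m_1)$, which is at most $K$ by (14). □

**Remark 1.** *The range of $K$ in Theorem 1 cannot be extended much. With high probability, $x_1$ is a Lipschitz function of the first $O(s\ell)$ entries of $Ax$, suitably rescaled. Trigonometric approximation in these variables gives error $n^{-b}$ with $\log K=O_b(s\ell^2)$, for every fixed $b$.*

## 4 Conclusion

For the rectified Gaussian extractor of [2], and under Assumption 1, we determined up to logarithmic factors how the uniform error for one coordinate depends on the size of the fully connected layer. At the smallest feature dimensions, a stable and separable extractor can turn a linear target into one that needs a layer of nearly exponential size. Hence no polynomial bound on the width and parameters of $g$ can be added to this form of universal approximation.

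The lower bound requires Gaussian $A$, the condition $n\ge p^6$, and a bound on the parameters, although this bound may be as large as $\exp(s^{1-2^{-L}})$. Its classification form also requires bounded outputs between the two classes. We have not treated unrestricted weights or average-case error, and the powers of $\log n$ are not optimized.

## Appendix A Proof of Lemma 4

Put $r=ps\ell^2$ and $n_0=\lfloor n/s\rfloor$, and first fix all the parameters. We use the following inequality [15]: real martingale differences $W_j$ satisfy
$$\Big\|\sum_jW_j\Big\|_{L^r}^2\le(r-1)\sum_j\|W_j\|_{L^r}^2 .$$
For complex variables we apply it to the real and imaginary parts. Note also that
$$|\tilde\chi_\vartheta|\le e^{6\sqrt\ell+2},\qquad\int|\tilde\chi_\vartheta-\chi_\vartheta|\,d\gamma\le1/n.$$

Let $\Psi$ be a random function that is independent of block $i$, and let $z_1,\dots,z_{n_0}$ be the Gaussian vectors of that block. Then

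$$\int\Psi\,d\Delta_i=\frac1{n_0}\sum_j\Big(\tilde\chi_\vartheta(z_j)\Psi(z_j)-\int\tilde\chi_\vartheta\Psi\,d\gamma\Big)+\int(\tilde\chi_\vartheta-\chi_\vartheta)\Psi\,d\gamma .$$

Given $\Psi$, the summands are independent and centered. Therefore

$$\Big\|\int\Psi\,d\Delta_i\Big\|_{L^r}\le\eta_0\sup_z\|\Psi(z)\|_{L^r},\qquad\eta_0=C\sqrt{r/n_0}\;e^{6\sqrt\ell}+1/n .$$

By Assumption 1, $M\eta_0\le p^{5/2}n^{-1/2+o(1)}\le n^{-1/12+o(1)}$.

In $H_S\Phi$, first integrate the variables outside $S$. The result is a deterministic function bounded by $e^{M(\operatorname{Im}\vartheta)^2/2}$. Then apply the last inequality once for each block in $S$. For

$$W=e^{-M(\operatorname{Im}\vartheta)^2/2}\,(H\Phi-H^{\le k}\Phi)(\vartheta,y)$$

we obtain $\|W\|_{L^r}\le\sum_{j>k}(M\eta_0)^j\le2(M\eta_0)^{k+1}$. By Markov's inequality, $|W|\le\frac12n^{-(k+1)/20}$ except with probability $e^{-r}$.

It remains to make this uniform. With probability at least $1-1/(2n)$, all columns of $A$ have norm at most 2. On that event, each of the $M$ measures defining $H_S$ has total variation at most $n$ and is $n$-Lipschitz in $(u,\vartheta)$ for the total variation norm. Hence $W$ is $n^{Cs}$-Lipschitz in $(w,b,y,u,\vartheta)$.

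These parameters range over a bounded subset of $\mathbb R^{4p+3}$. So there is a net of $\exp(Cps\ell)$ points such that moving to the nearest net point changes $W$ by at most $\frac12n^{-s}$. Since $r=ps\ell^2$, a union bound over the net and over $k$ has failure probability at most $1/(2n)$. □
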